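# A Characterization of Adjacency–Degree Orderings That Yield Contractible Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric submodular function can be minimized by ordering its ground set greedily, contracting the last two elements, and repeating. Iwata and Konno (2026) showed that the maximum adjacency and minimum degree orderings are the two ends of a segment of linear selection rules, the $\alpha$-orderings with $-1\le\alpha\le1$, each of which ends with a contractible pair.

We determine all rules with this property among those that rank an element by its degree and its adjacency to the chosen elements, with ties broken arbitrarily. No continuity is assumed. The property holds if and only if the rule is monotone and *fanning*, which means that elements of larger degree rise no faster through the ranking as they gain adjacency. Every other rule fails on the cut function of a graph. The characterization gives an infinite-dimensional family of orderings, including the one that selects the largest ratio of adjacency to degree. We also show that a step-dependent parameter $\alpha_i\in[-1,1]$ works for all ground sets if and only if $\alpha_2\le\alpha_3\le\cdots$. Finally, among rules given by a continuous score, only maximum adjacency always yields a pendent pair, and only minimum degree always yields a flat pair.

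## 1 Introduction

Throughout, $V$ is a ground set with $n\ge2$ elements. A function $f:2^V\to\mathbb R$ is *symmetric* and *submodular* if all $X,Y\subseteq V$ satisfy

$$f(X)=f(V\setminus X),\qquad f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y).$$

The standard example is the cut function of an undirected graph with nonnegative edge capacities. Minimizing $f$ over the nonempty proper subsets of $V$ therefore generalizes the global minimum-cut problem.

Nagamochi and Ibaraki [12] solved the latter problem by repeatedly contracting the last two vertices of a *maximum adjacency ordering* (MA-ordering). Frank [6] and Stoer and Wagner [15] gave short correctness proofs. Queyranne [13] carried the method over to symmetric submodular functions, where it takes $O(n^3)$ oracle calls, and Goemans and Soto [8] adapted it to hereditary families. Nagamochi [11] found that the *minimum degree ordering* (MD-ordering) also supports a contraction algorithm. The two orderings end with a *pendent pair* and a *flat pair*, respectively.

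Iwata and Konno [9] observed that a weaker notion, the *contractible pair*, is enough for contraction. Their *$\alpha$-ordering* extends the chosen set $W$ by an element $y$ that minimizes $f(W\cup\{y\})+\alpha f(\{y\})$. They proved that it always ends with a contractible pair exactly when $\alpha\in[-1,1]$. The values $\alpha=-1$ and $\alpha=1$ give the MA- and MD-orderings. Fox and Woodruff [5] have since used the case $\alpha=0$ to minimize $f$ by comparisons alone.

Other extensions of the method enlarge the class of functions [14], change the notion of adjacency in hypergraphs [3], or cap the adjacency at a threshold [1]. They all retain the principle of maximizing adjacency. There are also randomized algorithms with fewer oracle calls, through a reduction to general submodular function minimization [2, 4]. Our subject is the scope of the ordering method, and we do not improve its complexity.

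The work of Iwata and Konno shows that there is freedom in the selection rule, and it settles the extent of this freedom along one linear family. We ask for its full extent. An $\alpha$-ordering sees two numbers for each candidate $y$: its degree $d=f(\{y\})$ and its adjacency $p$ to the chosen set. **Which rankings of the pairs $(p,d)$ always produce a contractible pair?** To our knowledge, this question has not been considered before.

Our main result (Theorem 2) answers it for arbitrary total preorders, with arbitrary tie-breaking. Two conditions are together necessary and sufficient.

- The rule is *monotone*: an element with both a larger adjacency $p$ and a smaller residual $d-p$ is strictly preferred.
- The rule is *fanning*: to pass through a given range of the ranking, an element of larger degree needs at least as much additional adjacency as an element of smaller degree.

The conditions are necessary already for cut functions. Thus a rule that works for all graphs works for all symmetric submodular functions.

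A smooth score that increases with $p$ behaves locally like an $\alpha$-ordering. For such a score, the conditions say that the local value of $\alpha$ lies in $[-1,1]$ and is nondecreasing in $p$ (Theorem 4). For example, one may select the largest ratio $p/d$, or the largest value of $\sqrt p-\sqrt{d-p}$. The monotone score $p^2-(d-p)^2$ fails. A parallel statement holds when $\alpha\in[-1,1]$ is prescribed for each step: from the second step on, it may increase but never decrease (Theorem 5). Finally, among all continuous scores, pendent pairs characterize the MA-ordering and flat pairs characterize the MD-ordering (Theorem 6). Iwata and Konno [9] proved these two uniqueness statements within the $\alpha$-orderings.

Section 2 recalls the known orderings, and Section 3 defines ordering rules and states the characterization. Sections 4 and 5 prove sufficiency and necessity. Section 6 treats variable parameters, and Section 7 treats pendent and flat pairs.

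## 2 Special Pairs and $\alpha$-Orderings

In this section, we fix notation and recall the earlier results. Let $f$ be symmetric and submodular. Subtracting a constant, we assume $f(\varnothing)=0$, so that $f\ge0$. We call $f(\{y\})$ the *degree* of $y$. A singleton of degree zero is already a nontrivial minimizer, so we assume that all degrees are positive.

For $y\notin W$, the *adjacency* of $y$ to $W$ is

$$\mathrm{adj}(W,y):=\tfrac12\bigl[f(\{y\})+f(W)-f(W\cup\{y\})\bigr].$$

By submodularity, it is nondecreasing in $W$. It equals $0$ for $W=\varnothing$ and $f(\{y\})$ for $W=V\setminus\{y\}$. The degree minus the adjacency is called the *residual*. In a graph, the adjacency is the capacity between $y$ and $W$, and the residual is the capacity of the other edges at $y$.

For an ordering $(v_1,\dots,v_n)$, write $V_i:=\{v_1,\dots,v_i\}$, with $V_0:=\varnothing$. A set *separates* two elements if it contains exactly one of them.

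**Definition 1 (Special Pairs).** A pair $(u,v)$ of distinct elements is *pendent*, *flat*, or *contractible* if every $X$ separating $u$ and $v$ satisfies, respectively,

$$f(X)\ge f(\{v\}),\qquad f(X)\ge\min_{x\in X}f(\{x\}),\qquad f(X)\ge\min_{x\in V}f(\{x\}).$$

Pendent pairs and flat pairs are contractible. If $y$ has degree $d$ and adjacency $p$ to $W$, then

$$f(W\cup\{y\})+\alpha f(\{y\})=f(W)-2\Bigl(p-\frac{1+\alpha}2\,d\Bigr).\tag{1}$$

Hence an $\alpha$-ordering maximizes $p-\frac{1+\alpha}2d$ at each step. In particular, an MA-ordering maximizes the adjacency, and an MD-ordering minimizes the residual.

**Theorem 1 (Queyranne [13], Nagamochi [11], Iwata and Konno [9]).** *The pair $(v_{n-1},v_n)$ is pendent for an MA-ordering, flat for an MD-ordering, and contractible for an $\alpha$-ordering with $\alpha\in[-1,1]$.*

## 3 Ordering Rules

In this section, we replace the linear expression in (1) by an arbitrary ranking. The *status* of $y$ with respect to $W$ is

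$$\sigma(W,y):=\bigl(\mathrm{adj}(W,y),\,f(\{y\})\bigr).$$

It belongs to $D:=\{(p,d)\mid d>0,\ 0\le p\le d\}$.

**Definition 2 (Ordering Rule).** A *rule* is a total preorder $\preceq$ on $D$, where larger means more preferred. An ordering of $V$ is a *$\preceq$-ordering* if

$$\sigma(V_{i-1},v_j)\preceq\sigma(V_{i-1},v_i)\qquad(1\le i\le j\le n).$$

It is a *rooted $\preceq$-ordering* if this holds for $2\le i\le j\le n$.

We write $\prec$ for strict preference. Any *score* $S:D\to\mathbb R$ defines a rule by comparison of its values. Rules also include lexicographic rankings, which need not come from a score.

**Definition 3 (Valid Rule).** A rule is *valid* if every $\preceq$-ordering of every symmetric submodular function ends with a contractible pair. It is *valid for graphs* if this holds for cut functions.

**Definition 4 (Monotone and Fanning Rules).** A rule is *monotone* if

$$p>p',\quad d-p<d'-p'\quad\Longrightarrow\quad(p,d)\succ(p',d').$$

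It is *fanning* if, whenever $d\le d'$ and $p_1<p_2$,

$$(p_1',d')\preceq(p_1,d),\quad(p_2,d)\preceq(p_2',d')\quad\Longrightarrow\quad p_2'-p_1'\ge p_2-p_1.$$

Geometrically, the level curves of a fanning score do not approach each other as the degree grows. The name is borrowed from the fanning out of indifference curves in decision theory [10].

**Theorem 2.** *For any rule, the following are equivalent.*

*(a) It is monotone and fanning.*

*(b) It is valid.*

*(c) It is valid for graphs.*

Clearly (b) implies (c). The next two sections prove the other implications.

## 4 Contractible Pairs from Monotone Fanning Rules

In this section, we prove that (a) implies (b). We start with an inequality that holds for every ordering. It splits the ordering where it changes sides of a cut, as in the proof of Stoer and Wagner [15]. Related inductions for the MA-ordering appear in [7, 13, 14].

Let $X$ separate $v_{n-1}$ and $v_n$. Let $i_1<\dots<i_k=n$ be the indices $i\ge2$ for which $X$ separates $v_{i-1}$ and $v_i$. Put $u_l:=v_{i_l}$, $U_l:=V_{i_l-1}$, and $U_0:=\varnothing$.

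**Lemma 1.** *For any ordering and any such $X$,*

$$f(X)\ge\sum_{l=1}^k\bigl[\mathrm{adj}(U_l,u_l)-\mathrm{adj}(U_{l-1},u_l)\bigr].\tag{2}$$

*Proof.* Put $Y:=V\setminus X$ and $F(U):=f(X\cup U)+f(Y\cup U)-f(U)$. Then $F(U_0)=2f(X)$. Since $U_k=V\setminus\{v_n\}$, we have $F(U_k)=f(V)=0$.

Fix $l$. Exchanging $X$ and $Y$ if necessary, we have $U_l\setminus U_{l-1}\subseteq X$ and $u_l\in Y$. Submodularity gives

$$\begin{aligned}
F(U_{l-1})-F(U_l)&=f(U_l)-f(U_{l-1})-\bigl[f(Y\cup U_l)-f(Y\cup U_{l-1})\bigr]\\
&\ge f(U_l)-f(U_{l-1})-\bigl[f(U_l\cup\{u_l\})-f(U_{l-1}\cup\{u_l\})\bigr]\\
&=2\bigl[\mathrm{adj}(U_l,u_l)-\mathrm{adj}(U_{l-1},u_l)\bigr].
\end{aligned}$$

Summing over $l$ proves (2). ∎

**Theorem 3.** *Let $\preceq$ be monotone and fanning, and let $(v_1,\dots,v_n)$ be a rooted $\preceq$-ordering. Every $X$ separating $v_{n-1}$ and $v_n$ satisfies*

$$f(X)\ge\min_{x\in V\setminus\{v_1\}}f(\{x\}).$$

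*In particular, $\preceq$ is valid.*

*Proof.* Let $\delta$ denote the right-hand side. We measure each status by the adjacency that an element of degree $\delta$ would need to match it:

$$\Phi(z):=\sup\{t\in[0,\delta]\mid(t,\delta)\preceq z\},$$

where $\sup\varnothing:=0$. Then $z\preceq z'$ implies $\Phi(z)\le\Phi(z')$.

Let $d\ge\delta$. Monotonicity gives $(0,d)\prec(t,\delta)$ for $t>0$, and $(t,\delta)\prec(d,d)$ for $t<\delta$. Hence

$$\Phi(0,d)=0,\qquad\Phi(d,d)=\delta.\tag{3}$$

We also have

$$\Phi(p_2,d)-\Phi(p_1,d)\le p_2-p_1\qquad(0\le p_1\le p_2\le d).\tag{4}$$

Indeed, suppose $\Phi(p_1,d)<t_1<t_2<\Phi(p_2,d)$. Then $(p_1,d)\prec(t_1,\delta)$ and, by monotonicity, $(t_2,\delta)\preceq(p_2,d)$. Fanning gives $p_2-p_1\ge t_2-t_1$, which implies (4).

Now put $z_l:=\sigma(U_l,u_l)$ and $z_l^-:=\sigma(U_{l-1},u_l)$. Each $u_l$ has degree at least $\delta$, so (2) and (4) yield

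$$f(X)\ge\sum_{l=1}^k\bigl[\Phi(z_l)-\Phi(z_l^-)\bigr].$$

For $l\ge2$, the rule selected $u_{l-1}$ while $u_l$ was available, so $z_l^-\preceq z_{l-1}$. The sum is therefore at least $\Phi(z_k)-\Phi(z_1^-)$, which equals $\delta$ by (3). ∎

The proof never uses the status of $v_1$, so $v_1$ may even have degree zero. This freedom lets every valid rule serve in the contraction scheme of Goemans and Soto [8]. Fox and Woodruff [5] proved this for $\alpha=0$, and we took the term "rooted" from them.

**Corollary 1.** *Let $\mathcal I\subseteq2^V\setminus\{V\}$ be closed under taking subsets and contain a nonempty set. Contraction along rooted orderings of any monotone fanning rule minimizes $f$ over $\mathcal I\setminus\{\varnothing\}$ with $O(n^3)$ value and membership oracle calls.*

*Proof.* Maintain a partition of $V$, initially into singletons, and regard $f$ as a function on sets of parts. In each iteration, merge all parts outside $\mathcal I$ into one part $R$, and record the other parts as candidates. Stop if there is at most one other part, or if one of them has value zero. Otherwise compute a rooted ordering, starting with $R$ if it exists, and merge its last two parts.

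At all times, either a recorded candidate is optimal or some optimal $X$ is a union of parts. Indeed, such an $X$ is disjoint from $R$. If it separates the last two parts, then Theorem 3 provides a candidate of value at most $f(X)$. Thus the best candidate is optimal at termination. There are at most $n$ iterations, each with $O(n^2)$ calls. ∎

## 5 Necessity of Monotonicity and Fanning

In this section, we prove that (c) implies (a). Fix a rule that is valid for graphs. To exploit one wrong comparison, we need a graph in which all the other steps obey a rule about which we know nothing. We therefore build the graph and its ordering together.

A *position* is a finite set of vertices, each with a status and a color, red or blue. A *move* selects a vertex of most preferred status, deletes it, and distributes its whole residual among the remaining vertices. Their adjacencies increase by the amounts received and may not exceed their degrees. The *cost* of the move is the amount given to the other color.

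A position is *reachable at cost $C$* if moves of total cost at most $C$ lead to it from a position with all adjacencies zero and all degrees at least $1$. A *completion* of a position is a sequence of moves that deletes all its vertices, the last two having different colors.

Suppose that a position is reachable at cost $C$ and has a completion of cost $C'$. Regard each amount given as the capacity of an edge between giver and receiver. We obtain a graph with the prescribed degrees and a $\preceq$-ordering of it. The red vertices form a cut of capacity at most $C+C'$ separating the last two vertices. Validity therefore gives

$$C+C'\ge1.\tag{5}$$

Rescaling both coordinates by a positive constant turns a rule that is valid for graphs into another such rule. When comparing two degrees, we may thus assume that the smaller one is $1$.

A vertex of status $(t,1)$ is a *unit vertex at level $t$*. We abbreviate $(s,1)\preceq(t,1)$ to $s\preceq t$. Let $[t;k,k']$ be the position with $k$ red and $k'$ blue unit vertices at level $t$. To *match* two unit vertices of the same color and level means that whichever is selected first gives its residual to the other. The second then has level $1$, and both moves cost nothing.

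**Lemma 2.** *Consider a nonempty position of unit vertices in which every level that occurs does so a positive even number of times in each color. Let $s$ be a least preferred level in it. If the position is reachable at cost $C$, then $C\ge s$. If moreover $1\preceq s$, then $C\ge1$.*

*Proof.* Suppose first that $1\preceq s$. Match all vertices, and select one vertex from each matched pair, in order of preference. The remaining vertices are all at level $1$ and include both colors. Hence there is a completion of cost zero, and $C\ge1$ by (5).

Suppose next that $s\prec1$. Reserve two red vertices $a,a'$ and two blue vertices $b,b'$ at level $s$. Match the others. Their levels are always at least as preferred as $s$, so we can delete them first.

Select $a$ and give half of its residual to each of $a'$ and $b$. If $(1+s)/2\succeq s$, select $b$ and give its residual to $b'$. Then $a'$ and $b'$ remain, each with residual $(1-s)/2$. Otherwise select $b'$ and give half of its residual to each of $a'$ and $b$, which remain with residual zero. Both cases give a completion of cost $1-s$, so $C\ge s$. ∎

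Call a level $t\in[0,1)$ *safe* if $t\prec s$ for all $s\in(t,1]$. Call it *good* if it is safe and $[t;k,k']$ is reachable at cost $t$ for all $k,k'$.

**Lemma 3.** *The good levels include $0$ and are dense in $[0,1]$.*

*Proof.* We first claim that a level $t<1$ is good if $[t;k,k]$ is reachable at cost $t$ for infinitely many even $k$.

Lemma 2 gives $t\prec1$. We can therefore delete matched pairs, so $[t;k,k]$ is reachable at cost $t$ for every even $k$. Suppose that $s\preceq t$ for some $s\in(t,1)$, and put $s':=1+t-s\in(t,1)$. A vertex at level $t$ has exactly the residual needed to lift one vertex from $t$ to $s$ and another from $t$ to $s'$.

**Case 1 ($s'\preceq t$).** Start from $[t;6,6]$ and make two such moves within each color. Each color is left with two vertices at $s$ and two at $s'$.

**Case 2 ($t\prec s'$).** Start from $[t;4,4]$ and make one such move within red. Then select the vertex at $s'$, whose residual $s-t$ lifts the fourth red vertex to $s$. Do the same within blue. This leaves $[s;2,2]$.

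These moves cost nothing. In either case, Lemma 2 gives $t\ge\min\{s,s'\}$, a contradiction. Thus $t$ is safe.

We can now also delete three vertices of one color at level $t$ for free. The first shares its residual equally between the other two, which are matched. Deleting pairs and triples gives every $[t;k,k']$, and the claim follows. In particular, $0$ is good.

Next let $t$ be good, let $M\ge3$ be odd, and put $t':=t+(1-t)/M$. A vertex at level $t$ can lift exactly $M$ vertices from $t$ to $t'$, and a vertex at level $t'$ can lift exactly $M-1$. Starting with all vertices at $t$, let a red vertex lift $M-1$ red vertices and one blue vertex. This costs $t'-t$.

Since $t\prec t'$, we may continue by selecting vertices at $t'$, each lifting $M-1$ vertices of its own color. After $j$ such red moves and $j+1$ such blue moves, each color has $k=M-1+j(M-2)$ vertices at $t'$. Choose the initial numbers so that no vertex remains at $t$. Then $[t';k,k]$ is reachable at cost $t'$, and $k$ is even whenever $j$ is even. By the claim, $t'$ is good.

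Consequently, $1-(1-1/M)^i$ is good for every odd $M\ge3$ and every integer $i\ge0$. These levels are dense. ∎

The next lemma says that no vertex of degree at least $1$ can outrun a unit vertex over a short range. We use it once for equal degrees and once for unequal degrees.

**Lemma 4.** *Let $t<r$ be safe levels with $\eta:=r-t\le(1-t)/4$. Let $(p,d)\preceq(t,1)$ and $d-p\ge1-t$. Suppose that, for all $k,k'$, the position $[t;k,k']$ with an additional blue vertex $u$ of status $(p,d)$ is reachable at cost $t$. Then*

$$(p+\Delta,d)\prec(r,1)\qquad(0\le\Delta<\eta).$$

*Proof.* Any amount $A\ge2\eta$ can be shared equally by an even number of vertices at level $t$ so that they reach a level in $[r,1]$. Indeed, take the least $m\ge1$ with $A\le2m(1-t)$. The share $A/(2m)$ is at least $\eta$ if $m=1$, and exceeds $(1-t)/2$ if $m\ge2$. We call these $2m$ vertices *absorbers*, and we match them.

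Suppose that $(p+\Delta,d)\succeq(r,1)$. Start with $u$, two red vertices $a,x$, a blue vertex $x'$, and the absorbers needed below. All vertices except $u$ are unit vertices at level $t$.

Select $a$. It gives $\Delta$ to $u$, gives $\eta$ to $x$, and gives the rest to red absorbers. When $u$ is selected, it will give $\eta$ to $x'$ and the rest to blue absorbers. In both cases, the rest is at least $1-t-\Delta-\eta\ge2\eta$.

After the first move, call $u$ and the absorbers that have received their shares *active*. Every active vertex has status $\succeq(r,1)$, because $r$ is safe. Every other vertex has level $t$ or $r$, and $t\prec r$. We can thus keep selecting active vertices until only $x$ and $x'$ remain, both at level $r$.

This gives a completion of cost $\Delta+1-r$. Since $t+\Delta+1-r<1$, it contradicts (5). ∎

**Lemma 5.** *For every $d>0$ and $0\le p<p'\le d$, we have $(p,d)\prec(p',d)$.*

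*Proof.* We may assume $d=1$. By Lemma 3, there are good levels $t\le p<r<p'$ with $r-t\le(1-t)/4$. Apply Lemma 4 to the status $(t,1)$ with $\Delta=p-t$. It gives $p\prec r$, and $r\prec p'$ because $r$ is safe. ∎

In particular, every level below $1$ is safe. We turn to two different degrees.

**Lemma 6.** *For every $d>1$, the following hold.*

*(i) We have $(0,d)\prec(t,1)$ for all $t\in(0,1]$.*

*(ii) Let $t\in(0,1)$ be rational. Every position whose degrees belong to $\{1,d\}$ and whose statuses are all $\preceq(t,1)$ is reachable at cost $t$.*

*(iii) If $(p,d)\preceq(s,1)$, then $d-p\ge1-s$.*

*Proof.* (i) Suppose $(t,1)\preceq(0,d)$, and choose an even $k$ with $d/k\le t$. In each color, start with one vertex of degree $d$ and $k$ unit vertices. Select the two vertices of degree $d$, each sharing its residual equally within its color. By Lemma 5, both moves are allowed. They reach $[d/k;k,k]$ at cost zero, contrary to Lemma 2.

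(ii) Call the vertices of the desired position *targets*. Choose a large $N$ such that $k:=N(1-t)$ is an even integer. Start with $[0;N,N]$ and the targets, all at adjacency zero.

We perform rounds $j=0,\dots,Nt-1$. Before round $j$, the non-targets form $[j/N;N-j,N-j]$. A red one gives $1/N$ to each other red one and to a single blue one. That blue vertex is selected next and gives $1/N$ to each other blue non-target. Each round costs $1/N$, so the non-targets reach $[t;k,k]$ at cost $t$.

Every selected vertex except the first has positive level. By (i) and Lemma 5, the targets do not obstruct these moves. The first move is also allowed unless $(0,d)\succ(0,1)$. In that case, give the first red vertex degree $d$. Let it share its surplus $d-1$ equally among a fixed even number of additional red unit vertices, which reach a level in $(0,1]$. For large $N$, this level is at least $1/N$, so we can match them and delete them immediately.

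It remains to load the targets. Fix a color, and let $A$ be the sum of the desired adjacencies of its targets. For large $N$, we have $A/k\le1-t$. Process the $k$ non-targets of this color two at a time. Each of the two gives every target of this color a fraction $1/k$ of its desired adjacency. In addition, the first gives $1-t-A/k$ to the second.

The two vertices are selected at levels $t$ and $1-A/k\ge t$. By Lemma 5, the targets have status $\preceq(t,1)$ throughout. Hence these moves are allowed, and they cost nothing. Doing this for both colors proves (ii).

(iii) We may assume $s<1$. For any rational $t\in(s,1)$, the position with one red and one blue vertex of status $(p,d)$ is reachable at cost $t$ by (ii). It has a completion of cost $d-p$. Thus $t+d-p\ge1$, and we let $t$ tend to $s$. ∎

*Proof that (c) implies (a) in Theorem 2.* For equal degrees, both conditions follow from Lemma 5. It suffices to consider degrees $1$ and $d>1$.

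Suppose that fanning fails, so that

$$(p_1,d)\preceq(s_1,1),\qquad(s_2,1)\preceq(p_2,d),\qquad s_1<s_2,\qquad p_2-p_1<s_2-s_1.$$

Lemma 5 gives $p_1<p_2$. It also lets us increase $s_1$ and decrease $s_2$ slightly, so that both are rational numbers in $(0,1)$. Choose a positive integer $m$ with $\eta:=(s_2-s_1)/m\le(1-s_2)/4$, and put $\Delta:=(p_2-p_1)/m<\eta$.

Suppose $(p_1+j\Delta,d)\preceq(s_1+j\eta,1)$ for some $j<m$, as is the case for $j=0$. Lemma 6(ii) and (iii) supply the hypotheses of Lemma 4, which gives

$$(p_1+(j+1)\Delta,d)\prec(s_1+(j+1)\eta,1).$$

By induction, $(p_2,d)\prec(s_2,1)$, a contradiction. Hence the rule is fanning.

For monotonicity, compare $(p,d)$ with $(s,1)$. If $d-p<1-s$, then $(p,d)\succ(s,1)$ by Lemma 6(iii). If $s>p$, choose $\varepsilon\in(0,s-p)$. We have $(0,d)\prec(\varepsilon,1)$ by Lemma 6(i). Thus $(s,1)\preceq(p,d)$ would imply $p\ge s-\varepsilon$ by fanning, which is false. Hence $(s,1)\succ(p,d)$. ∎

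## 6 Orderings with a Variable Parameter

In this section, we let $\alpha$ vary, first with the status and then with the step.

Call a score $S$ *smooth* if it is continuous on $D$ and continuously differentiable in the interior of $D$, with $\partial S/\partial p>0$ there. In the interior, define

$$\beta_S:=-\frac{\partial S/\partial d}{\partial S/\partial p},\qquad\alpha_S:=2\beta_S-1.$$

By (1), the linearization of $S$ at a point is the rule of the $\alpha$-ordering with $\alpha=\alpha_S(p,d)$.

**Theorem 4.** *A smooth score $S$ is valid if and only if $\alpha_S$ takes values in $[-1,1]$ and is nondecreasing in $p$ for each fixed $d$.*

*Proof.* By the implicit function theorem, each level curve in the interior locally expresses $p$ as a function of $d$ with derivative $\beta_S$.

Suppose that $S$ is valid, and apply Theorem 2. By monotonicity, neither $p$ nor $d-p$ decreases along a level curve as $d$ grows. Thus $0\le\beta_S\le1$. By fanning, the difference in $p$ between two level curves does not decrease. Thus $\beta_S$ is nondecreasing in $p$.

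Conversely, assume these two properties, and fix $d\le d'$. For $0<t<d$, follow the level curve through $(t,d)$ toward larger degrees. Its adjacency and residual are nondecreasing, so it stays in the interior and reaches a point $(P(t),d')$. Distinct level curves do not meet. Integrating their slopes gives

$$t\le P(t)\le t+d'-d,\qquad P(t_2)-P(t_1)\ge t_2-t_1\quad(t_1<t_2).$$

Note also that $S$ is strictly increasing in $p$ up to the boundary of $D$.

If $p>p'$, any $t\in(p',p)$ gives

$$S(p,d)>S(t,d)=S(P(t),d')>S(p',d').$$

If $d'-p'<d-p$, choose $t>p$ with $d-t>d'-p'$. Then $P(t)<p'$, and both inequalities are reversed. Thus the rule is monotone.

Under the hypotheses of the fanning condition, any $p_1<t_1<t_2<p_2$ satisfy $p_1'<P(t_1)$ and $P(t_2)<p_2'$. Hence $p_2'-p_1'>t_2-t_1$. Taking limits shows that the rule is fanning, and Theorem 2 applies. ∎

Theorem 4 gives the following examples.

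1. The score $p/d$ is valid, since $\beta_S=p/d$. In a graph, one may therefore select the vertex with the largest *fraction* of its capacity going to the chosen set. More generally, $p/d^\gamma$ is valid exactly for $0\le\gamma\le1$.
2. For continuously differentiable $h$, the score $p-h(d)$ is valid exactly when $0\le h'\le1$. Linear $h$ recovers the range $[-1,1]$ of Iwata and Konno.
3. Let $g,h$ be continuous and concave on $[0,\infty)$, with positive continuous derivatives on $(0,\infty)$. Then $g(p)-h(d-p)$ is valid, since $\beta_S=h'(d-p)/(g'(p)+h'(d-p))$.
4. For $\gamma>0$, the score $p^\gamma-(d-p)^\gamma$ is always monotone, but it is valid exactly for $\gamma\le1$.

For a concrete failure with $\gamma=2$ in the last example, take the edge capacities

$$c(a,b)=3,\quad c(a,z)=15,\quad c(b,z)=4,\quad c(b,b')=11,\quad c(z,y)=17,\quad c(y,b')=7.$$

The rule may select $a,b,z$ in this order. The cut $\{b,b'\}$ separates the last two vertices and has capacity $14$, while the minimum degree is $18$.

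We now fix an infinite sequence $\alpha_1,\alpha_2,\ldots$ in $[-1,1]$. An ordering *follows* this sequence if each $v_i$ minimizes $f(V_{i-1}\cup\{y\})+\alpha_if(\{y\})$ over $y\notin V_{i-1}$.

**Theorem 5.** *Every ordering that follows the sequence, for every symmetric submodular function on every ground set, ends with a contractible pair if and only if $\alpha_2\le\alpha_3\le\cdots$.*

*Proof.* Put $\beta_i:=(1+\alpha_i)/2\in[0,1]$, and let $\delta$ be the minimum degree. By (1), step $i$ maximizes

$$\Phi_i(p,d):=p-\beta_i(d-\delta).$$

Suppose that $\beta_2\le\beta_3\le\cdots$, and use the notation from the proof of Theorem 3. The $l$th term of (2) equals $\Phi_{i_l}(z_l)-\Phi_{i_l}(z_l^-)$. For $l\ge2$, we have

$$\Phi_{i_l}(z_l^-)\le\Phi_{i_{l-1}}(z_l^-)\le\Phi_{i_{l-1}}(z_{l-1}).$$

Moreover, $\Phi_{i_1}(z_1^-)\le0$ and $\Phi_n(z_k)\ge\delta$. Summing gives $f(X)\ge\delta$.

Conversely, suppose that $\beta:=\beta_i>\beta':=\beta_{i+1}$ for some $i\ge2$. Put $m:=i-1$. Take a complete graph on $a_1,\dots,a_m$ with capacities $1/m$, and add vertices $b,z,y,b'$ with

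$$c(a_j,b)=\frac{1-\beta}{2m},\qquad c(a_j,z)=\frac{1+\beta}{2m},\qquad c(b,z)=\frac{\beta'}2,$$

$$c(b,b')=\frac{1+\beta-\beta'}2,\qquad c(z,y)=\frac{3-\beta-\beta'}2,\qquad c(y,b')=\frac{1-\beta+\beta'}2.$$

The degrees of $z$ and $y$ are $2$ and $2-\beta$, and all other degrees are $1$. Thus $\delta=1$.

At step $j\le m$, the vertex $a_j$ has the largest adjacency and the smallest degree, so we may select it. At step $i$, both $b$ and $z$ have score $(1-\beta)/2$, and the others have score at most zero. We select $b$. At step $i+1$, both $z$ and $b'$ have score $(1+\beta-\beta')/2$, and $y$ has score at most zero. We select $z$.

The cut $\{b,b'\}$ separates the last two vertices and has capacity $1-\beta+\beta'<1$. Hence they do not form a contractible pair. ∎

## 7 Rules That Yield Pendent or Flat Pairs

In this section, we show that the two stronger guarantees leave almost no freedom. A rule that always yields a pendent pair, or always yields a flat pair, is valid. Hence Theorem 2 and Lemma 6 apply to it.

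**Proposition 1.** *Suppose that every $\preceq$-ordering of every graph ends with a pendent pair. Then $(p,d)\succ(p',d')$ whenever $p>p'$ and $p'<d'$.*

*Proof.* If $d\le d'$, this follows from monotonicity. Otherwise we may assume $d>d'=1$. Suppose that $(p,d)\preceq(p',1)$, and choose a rational $t$ with $p'<t<\min\{p,1\}$.

By Lemma 6(ii), the position with one red and one blue vertex of status $(p,d)$ is reachable at cost $t$. Completing it gives a graph whose last two vertices have degree $d$ and are separated by a cut of capacity at most $t+d-p<d$. They do not form a pendent pair. ∎

**Proposition 2.** *Suppose that every $\preceq$-ordering of every graph ends with a flat pair. Then $(p,d)\succ(p',d')$ whenever $d-p<d'-p'$ and $p>0$.*

*Proof.* If $d\ge d'$, this follows from monotonicity. Let $d<d'$. Along the segment from $(p,d)$ to $(p',d')$, the degree and residual increase strictly, and the adjacency is positive except possibly at the end. By subdivision and transitivity, we may assume $d'\le3d/2$.

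Suppose that $(p,d)\preceq(p',d')$. Monotonicity gives $p'\ge p$. Choose $\theta$ with $p'-p<\theta<d'-d$, so that $0<\theta<d'/3\le d/2$. Then

$$(\theta,d')\succ(0,d),\tag{6}$$

since otherwise fanning would give $p'-\theta\ge p$.

Choose $d_0\in\{d,d'\}$ so that $(0,d_0)$ is most preferred. Consider the graph on $a,a',z_1,z_2,z_3,x$ with

$$c(a,a')=d_0-\frac\theta2,\qquad c(a,z_1)=c(a',z_1)=\frac\theta2,\qquad c(z_1,z_2)=c(z_1,z_3)=\frac{d'-\theta}2,$$

$$c(z_2,z_3)=\frac{d'-d+\theta}2,\qquad c(z_2,x)=c(z_3,x)=\frac d2.$$

The vertices $a,a'$ have degree $d_0$, each $z_j$ has degree $d'$, and $x$ has degree $d$.

We may select $a$ first, by the choice of $d_0$. Next, $a'$ has strictly the largest adjacency and the smallest residual, so it is selected. By (6) and monotonicity, we may then select $z_1$. Since $(d'-\theta)/2>\theta$, we may then select $z_2$.

The set $X=\{z_1,z_2,z_3\}$ separates the last two vertices, and

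$$f(X)=\theta+d<d'=\min_{z\in X}f(\{z\}).$$

Hence they do not form a flat pair. ∎

**Theorem 6.** *Let a rule be given by a continuous score $S$. It always yields a pendent pair if and only if $S$ is a strictly increasing function of $p$ alone. It always yields a flat pair if and only if $S$ is a strictly decreasing function of $d-p$ alone.*

*Proof.* Such scores define the MA- and MD-orderings, so sufficiency follows from Theorem 1.

For necessity, take two statuses $(p,d)$ and $(p',d')$, with equal adjacencies in the pendent case and equal residuals in the flat case. For every $\varepsilon>0$, Proposition 1 or Proposition 2, respectively, gives

$$S(p+\varepsilon,d+\varepsilon)>S(p',d'+\varepsilon).$$

By continuity, $S(p,d)\ge S(p',d')$. Exchanging the two statuses gives equality. Thus $S$ depends only on the adjacency in the first case and only on the residual in the second. Strict monotonicity follows from Lemma 5. ∎

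## References

[1] M. Brinkmeier. A simple and fast min-cut algorithm. *Theory of Computing Systems*, 41:369–380, 2007.

[2] C. Chekuri and K. Quanrud. Isolating cuts, (bi-)submodularity, and faster algorithms for global connectivity problems. arXiv:2103.12908, 2021.

[3] C. Chekuri and C. Xu. Minimum cuts and sparsification in hypergraphs. *SIAM Journal on Computing*, 47:2118–2156, 2018.

[4] A. Ene and H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.

[5] J. Fox and D. P. Woodruff. Symmetric submodular minimization from comparisons. arXiv:2610.10518, 2026.

[6] A. Frank. On the edge-connectivity algorithm of Nagamochi and Ibaraki. Laboratoire Artemis, IMAG, Université J. Fourier, Grenoble, 1994.

[7] S. Fujishige. Another simple proof of the validity of Nagamochi and Ibaraki's min-cut algorithm and Queyranne's extension to symmetric submodular function minimization. *Journal of the Operations Research Society of Japan*, 41:626–628, 1998.

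[8] M. X. Goemans and J. A. Soto. Algorithms for symmetric submodular function minimization under hereditary constraints and generalizations. *SIAM Journal on Discrete Mathematics*, 27:1123–1145, 2013.

[9] S. Iwata and H. Konno. A unified approach to minimizing symmetric submodular functions. arXiv:2605.01473, 2026.

[10] M. J. Machina. "Expected utility" analysis without the independence axiom. *Econometrica*, 50:277–323, 1982.

[11] H. Nagamochi. Minimum degree orderings. *Algorithmica*, 56:17–34, 2010.

[12] H. Nagamochi and T. Ibaraki. Computing edge-connectivity in multigraphs and capacitated graphs. *SIAM Journal on Discrete Mathematics*, 5:54–66, 1992.

[13] M. Queyranne. Minimizing symmetric submodular functions. *Mathematical Programming*, 82:3–12, 1998.

[14] R. Rizzi. On minimizing symmetric set functions. *Combinatorica*, 20:445–450, 2000.

[15] M. Stoer and F. Wagner. A simple min-cut algorithm. *Journal of the ACM*, 44:585–591, 1997.
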